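\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Unsat}{\operatorname{Unsat}}
\newcommand{\Lift}{\operatorname{Lift}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\title[Sparsifying Ising Models with Mixed and Random Fields]{Sparsifying Ising Models with Mixed and Random Fields on Simple Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Feng, Guo and Zhang showed that a zero-field ferromagnetic Ising model at constant temperature can be contracted to $\widetilde O(n)$ edges with small total variation error.
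We determine what external fields do to this bound, for simple graphs at constant temperature.
With bounded fields of mixed signs, $\widetilde O(n^{3/2})$ edges suffice, and no representation with $o(n^{3/2})$ bits achieves a small constant error.
If the fields are perturbed by independent Gaussians of constant variance, then a contraction with $\widetilde O(n)$ edges in expectation exists again.
More generally, for couplings of equal strength and arbitrary signs, arbitrary fields and ground-state energy $\Phi$, the optimal size is $\widetilde\Theta(n\sqrt{1+\Phi})$ in the worst case and $\widetilde\Theta(n+\Phi)$ after perturbation.
The worst-case contraction is found in polynomial time from an upper bound on $\Phi$; the result for perturbed fields is existential.
\end{abstract}

\maketitle

\section{Introduction}

An Ising model on a dense graph takes about $n^2$ bits to write down, but its Gibbs distribution may depend on far fewer.
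This paper is about how many of the edges matter.
We begin by fixing the model.

An \emph{instance} consists of a graph $G=(V,E)$ with $n\ge2$ vertices, a sign $s_e\in\{\pm1\}$ for each edge, and a field $h_v\in\mathbb R$ for each vertex.
A configuration $\sigma\in\{\pm1\}^V$ \emph{satisfies} the edge $uv$ if $\sigma_u\sigma_v=s_{uv}$, and $\Unsat(\sigma)$ is the set of edges that it does not satisfy.
For $\beta>1$, the energy and the \emph{Gibbs distribution} are
\[
  H(\sigma):=|\Unsat(\sigma)|+\frac12\sum_{v\in V}\bigl(|h_v|-h_v\sigma_v\bigr),
  \qquad
  \mu(\sigma)\propto\beta^{-H(\sigma)}.
\]
Thus an unsatisfied edge costs $1$, and a spin that opposes its field costs $|h_v|$.
The \emph{frustration} of the instance is its ground-state energy $\Phi:=\min_\sigma H(\sigma)$.
The instance is \emph{ferromagnetic} if all signs are $+1$.

Feng, Guo and Zhang \cite{FGZ26} recently gave an $\widetilde O(n^2)$-time sampler for ferromagnetic instances on simple graphs with $h=0$ and constant $\beta$, improving on Jerrum and Sinclair \cite{JS93}.
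One of their two ingredients is a sparsification in total variation distance.
Using the edge strengths of Bencz\'ur and Karger \cite{BK15}, they contract all but $O_\beta(n\log(n/\eta))$ edges and change the Gibbs distribution by at most $\eta$.
The following definition captures their construction.

\begin{definition}\label{def:sparsifier}
An \emph{$\eta$-sparsifier} of an instance is a set $R\subseteq E$ with $\mu(\Unsat(\sigma)\subseteq R)\ge1-\eta$.
\end{definition}

Contracting the edges outside $R$ gives an instance with at most $|R|$ edges whose Gibbs distribution, lifted back to $V$, is within total variation distance $\eta$ of $\mu$ (Lemma~\ref{lem:contract}).

The argument of \cite{FGZ26} rests on the fact that a highly connected subgraph is almost always monochromatic.
Fields of opposite signs destroy this, since they can force a large cut through such a subgraph.
They also make the ferromagnetic partition function \#BIS-hard to approximate \cite{GJ07}, but that says nothing about the size of a sparsifier.
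We ask whether sparsification survives external fields.
To our knowledge the question has not been considered, and no bound below the trivial $O(n^2)$ was known.
The answer depends on whether the fields are adversarial or noisy.

\begin{theorem}\label{thm:main}
Let $\beta>1$ be a constant and $\eta\in(0,1/2)$. Consider ferromagnetic instances on simple graphs with $|h_v|\le1$ for all $v$.
\begin{enumerate}
  \item An $\eta$-sparsifier with $O_\beta\bigl((n^{3/2}+n\log(n/\eta))\log^2n\bigr)$ edges can be found in polynomial time.
  \item There is a constant $\eta_0=\eta_0(\beta)>0$ such that any encoding from which $\mu$ can be recovered to within total variation distance $\eta_0$ uses $\Omega_\beta(n^{3/2})$ bits on some instance. In particular, some instance has no $\eta_0$-sparsifier with $o(n^{3/2}/\log n)$ edges.
  \item If an independent $N(0,\tau^2)$ variable is added to every field, for a constant $\tau>0$, then the smallest $\eta$-sparsifier has expected size $O_{\beta,\tau}(n\log^5(n/\eta))$.
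\end{enumerate}
\end{theorem}

With $h=0$, the third part says that the Gaussian random-field Ising model has a near-linear sparsifier on every simple graph.

\subsection{Proof Overview}
None of the upper bounds needs ferromagnetism or bounded fields.
The quantity that governs them is the frustration.

\begin{theorem}[Worst-case sparsification]\label{thm:worst}
Let $\beta>1$ and $\eta\in(0,1/2)$. Every instance on a simple graph with frustration at most $F$ has an $\eta$-sparsifier with
\[
  O\Bigl(n\bigl(1+\sqrt F+\log_\beta(n/\eta)\bigr)\log n\Bigr)
\]
edges. Given $F$, one that is larger by a factor $O(\log n)$ can be found in polynomial time.
\end{theorem}

The construction is taken from the friendly cut sparsifiers of Abboud, Krauthgamer and Trabelsi \cite{AKT22}, which build on \cite{KT19,Sar21}.
One decomposes the graph into expanders, removes the loosely attached vertices of each, and contracts what is left.
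In a simple graph this leaves $\widetilde O(n\sqrt k)$ edges and preserves all cuts of size at most $k$ in which every vertex keeps a fixed fraction of its edges uncut.
A Gibbs sample need not be such a cut for $k\approx F$, since it can have $\Omega(n)$ unsatisfied edges even when $F=0$.
What we add is a Peierls bound which shows that only the frustration can pay for a large cut \emph{inside one expander}.
Signs and fields are handled by a double cover.

Our second upper bound replaces the product $n\sqrt F$ by a sum.

\begin{theorem}[Sparsification under random fields]\label{thm:smoothed}
Let $\beta>1$ be a constant, $\tau>0$ and $\eta\in(0,1/2)$. Take any instance on a simple graph with frustration $\Phi$, and add an independent $N(0,\tau^2)$ variable to every field.
The smallest $\eta$-sparsifier of the perturbed instance has expected size
\[
  O_\beta\Bigl((1+\tau^{-4})\bigl(\Phi+(1+\tau)n\bigr)\log^5(n/\eta)\Bigr).
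\]
\end{theorem}

A typical sample has $O(\Phi+n)$ unsatisfied edges.
The content of the theorem is that the edges unsatisfied with \emph{inverse-polynomial} probability are only polylogarithmically more numerous.
To prove it, we attach to each edge a random test set of polylogarithmically many nearby vertices.
If the edge has endpoints of high degree and is unsatisfied, then a constant fraction of the test set has moved.
We then inflate the variance of the fields on the test set, by so little that their law barely changes.
With constant probability, this turns the rare event into a typical one.
So each rarely unsatisfied edge can be charged to typically unsatisfied edges around it.

This argument is in the spirit of isolation lemmas \cite{MVV87,BV06} and of the rounding of phase transitions by disorder \cite{AW90}.
Perturbing the disorder within its statistical resolution is also the idea behind Chatterjee's fluctuation bounds \cite{Cha19}.
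We need a relative estimate, which compares a small probability with another small probability, because it is summed over up to $n^2$ edges.

Both theorems are optimal up to logarithmic factors for constant $\beta$, $\tau$ and small constant error, already for ferromagnets.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\beta>1$ and $\tau>0$ be constants. There are constants $C,c,\eta_0>0$ depending on $\beta$, and $C',c',\eta_1>0$ depending on $\beta$ and $\tau$, such that the following holds for all large $n$.
\begin{enumerate}
  \item Let $C\log^2n\le F\le n^2$. There are $2^{cn\sqrt F}$ ferromagnetic instances on simple $n$-vertex graphs whose Gibbs distributions have pairwise total variation distance greater than $2\eta_0$. They have frustration at most $F$ and share the same fields, which satisfy $|h_v|\le5F/n$. One of them has no $\eta_0$-sparsifier with fewer than $cn\sqrt F/\log n$ edges.
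  \item Let $C'n\log n\le F\le n^2$. There is a ferromagnetic instance on a simple $n$-vertex graph with frustration at most $F$ such that, with probability $1-o(1)$, its perturbation has no $\eta_1$-sparsifier with fewer than $c'F/\log n$ edges.
\end{enumerate}
\end{theorem}

The instances are chains of $n/\sqrt F$ blocks, and the fields force one domain wall at a random place in the chain.
Layered graphs of this shape are the familiar extremal examples for the bound $O(n\sqrt F)$ on the support of an acyclic flow of value $F$ in a simple graph; see \cite{KL15} for that bound.
The additional difficulty here is that a sample shows the position of the wall but not, in general, the edges that cross it.
We tune the blocks so that the thermal fluctuations at the wall probe one potential edge with constant probability.

\section{Sparsification of frustrated instances}\label{sec:worst}

In this section we prove Theorem~\ref{thm:worst}.
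We first record two elementary facts that are used throughout.

\begin{lemma}\label{lem:contract}
An $\eta$-sparsifier $R$, with $\eta<1$, determines an instance on a multigraph $(V',E')$ with $|E'|\le|R|$ and a map $\Lift:\{\pm1\}^{V'}\to\{\pm1\}^V$ such that its Gibbs distribution $\mu'$ satisfies $\TV(\Lift(\mu'),\mu)\le\eta$.
Given $\beta$ and the fields $h$, the distribution $\Lift(\mu')$ is specified by $O((n+|R|)\log n)$ bits.
\end{lemma}

\begin{proof}
Fix a configuration $\gamma$ that satisfies all edges outside $R$.
Let $V'$ be the set of components of $(V,E\setminus R)$, let $C(v)$ be the component of $v$, and put $\Lift(\sigma')_v:=\gamma_v\sigma'_{C(v)}$.
Keep each edge $uv\in R$ that joins two different components, with sign $\gamma_u\gamma_vs_{uv}$, and give the component $C$ the field $\sum_{v\in C}\gamma_vh_v$.
The energy of $\sigma'$ in this instance differs from $H(\Lift(\sigma'))$ by a constant.
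Hence $\Lift(\mu')$ is $\mu$ conditioned on $\Unsat(\sigma)\subseteq R$.
To specify it, list $C(v)$ and $\gamma_v$ for every $v$, and the edges of $R$ with their signs.
\end{proof}

\begin{lemma}\label{lem:flip}
For every $S\subseteq V$ and $\ell\ge0$, the probability under $\mu$ that flipping the spins in $S$ lowers the energy by at least $\ell$ is at most $\beta^{-\ell}$.
\end{lemma}

\begin{proof}
The flip is injective, and on this event it multiplies the probability by at least $\beta^\ell$.
\end{proof}

It is convenient to turn fields into edges.
Add a ghost vertex $g$ with spin $\sigma_g=+1$, and join each $v$ with $h_v\ne0$ to $g$ by an edge of sign $\operatorname{sgn}(h_v)$ and weight $|h_v|$.
The edges of $G$ have weight $1$.
Write $E^+$ for the enlarged edge set and $w$ for the weights.
Then $H(\sigma)$ is the total weight of the unsatisfied edges of $E^+$.

\begin{lemma}[Peierls bound]\label{lem:peierls}
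For every $D\subseteq E^+$,
\[
  \mu(\text{all edges of $D$ are unsatisfied})\le\beta^{\Phi-w(D)/2}.
\]
\end{lemma}

\begin{proof}
For $B\subseteq E^+$, let $Z_B$ be the partition function of the model that has only the edges of $B$.
Let $\sigma^*$ be a ground state and $N$ the set of edges of $E^+$ that it does not satisfy, so that $w(N)=\Phi$.
Put $B:=E^+\setminus(D\cup N)$.
The configurations in our event have total weight at most $\beta^{-w(D)}Z_B$.

In the variables $\sigma_v\sigma^*_v$, all edges outside $N$ are ferromagnetic.
By Griffiths' inequality \cite{Gri67}, two spins of a zero-field ferromagnet agree with probability at least $1/2$.
Fixing the spin of $g$ does not affect this, by symmetry.
So in the model on $B$, each edge of $D\setminus N$ is unsatisfied with probability at most $1/2$.
Jensen's inequality gives $Z_{E^+\setminus N}\ge\beta^{-w(D)/2}Z_B$.
Finally, $Z_{E^+}\ge\beta^{-\Phi}Z_{E^+\setminus N}$.
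\end{proof}

We also need an expander decomposition with vertex weights.
Its algorithmic form uses the following result.

\begin{proposition}[\cite{LR99}]\label{prop:LR}
Given a graph on $N$ vertices with edge weights $w$ and positive vertex weights $q$, one can find in polynomial time a cut whose ratio $w(S,\overline S)/\min\{q(S),q(\overline S)\}$ is at most $\alpha=O(\log N)$ times the minimum.
\end{proposition}

\begin{lemma}\label{lem:decomp}
Consider an edge-weighted graph with vertex weights $q\ge1$ of total $Q$, and let $\lambda>0$. The vertices can be partitioned into clusters such that
\begin{equation}\label{eq:expansion}
  w(S,X\setminus S)\ge\lambda\min\{q(S),q(X\setminus S)\}\qquad\text{for every cluster $X$ and every $S\subseteq X$},
\end{equation}
and the edges between clusters have total weight $W\le\lambda Q\log_2Q$.
A partition with $W\le\alpha\lambda Q\log_2Q$ can be found in polynomial time.
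\end{lemma}

\begin{proof}
Split clusters along cuts that violate \eqref{eq:expansion} until there are none.
Charge each split to its lighter side, at most $\lambda$ per unit of vertex weight.
A vertex is on the lighter side at most $\log_2Q$ times.
For the algorithm, split whenever the cut of Proposition~\ref{prop:LR} has ratio below $\alpha\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Set
\[
  \ell:=\log_\beta(9n/\eta),\qquad \lambda:=\sqrt F+8\ell,\qquad t:=\frac{8(F+\ell)}\lambda\le8\sqrt F+1.
\]
If $t>n$, then $|E|\le nt$ and we take $R=E$. Assume that $t\le n$.

The \emph{double cover} has the vertices $(v,a)$ with $v\in V\cup\{g\}$ and $a\in\{\pm1\}$.
Each $uv\in E^+$ has two lifts, which join $(u,a)$ to $(v,as_{uv})$ and have the same weight as $uv$.
A configuration $\sigma$ gives $(v,a)$ the colour $a\sigma_v$.
A lift is bichromatic exactly when the edge below it is unsatisfied.

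Give the two ghost vertices weight $q=n$ and the other $2n$ vertices weight $q=1$, and apply Lemma~\ref{lem:decomp} with $Q=4n$.
For a non-ghost vertex $x$ of the cover, let $\din(x)$ and $\dout(x)$ be the weights of its edges that stay in and leave its cluster.
Call $x$ a \emph{core} vertex if
\[
  \din(x)\ge\dout(x)+2t+\ell.
\]
Let $R$ be the set of edges of $G$ none of whose lifts joins two core vertices of the same cluster.

We first bound $|R|$.
A non-ghost vertex $x$ that is not a core vertex has weighted degree less than $2\dout(x)+2t+\ell$.
Each edge of $R$ has a lift that runs between clusters or is incident to such a vertex.
Therefore
\[
  |R|\le W+4W+2n(2t+\ell),
\]
and Lemma~\ref{lem:decomp} gives both claimed sizes.

It remains to show that $R$ is an $\eta$-sparsifier.
The \emph{minority} of a cluster $X$ is the colour class of $X$ with smaller $q$-weight, ties being broken arbitrarily.
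Fix $S\subseteq X$ with $1\le q(S)=j\le q(X)/2$.
If $S$ is the minority, then all edges between $S$ and $X\setminus S$ are bichromatic.
By \eqref{eq:expansion} they lie over a fixed set of edges of weight at least $\lambda j/2$.
By Lemma~\ref{lem:peierls}, this has probability at most $\beta^{F-\lambda j/4}$.
There are at most $(2n+2)^j\le\beta^{\lambda j/8}$ such sets $S$, and $\beta^{-\lambda/8}\le1/2$.
So the minority of $X$ has weight at least $t$ with probability at most
\[
  \sum_{j\ge t}\beta^{F-\lambda j/8}\le2\beta^{F-\lambda t/8}=2\beta^{-\ell}.
\]
There are at most $4n$ clusters.
Together with Lemma~\ref{lem:flip}, this shows that with probability at least $1-9n\beta^{-\ell}=1-\eta$, every minority has weight less than $t$ and no single flip lowers the energy by $\ell$ or more.

Suppose that this event holds and that a core vertex $x=(v,a)$ lies in the minority of its cluster.
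As $t\le n$, the minority contains no ghost.
As $G$ is simple, the edges from $x$ to the minority have total weight at most $t$.
Hence the unsatisfied edges at $v$ have weight at least $\din(x)-t$, and the satisfied ones have weight at most $\dout(x)+t$.
Flipping $v$ then lowers the energy by at least $\din(x)-\dout(x)-2t\ge\ell$, a contradiction.
So the core vertices of each cluster have the same colour, and every edge outside $R$ is satisfied.
\end{proof}

\section{Preliminaries for Gaussian perturbations}

The proof of Theorem~\ref{thm:smoothed} changes the variance of a few fields.
The next lemma says that this increases small probabilities by at most a constant factor, apart from a negligible additive term.
We use the following tail bound.

\begin{proposition}[\cite{LM00}]\label{prop:LM}
If $Y$ is chi-squared with $N$ degrees of freedom and $L>0$, then $\Pr(Y-N\ge2\sqrt{NL}+2L)\le e^{-L}$.
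\end{proposition}

\begin{lemma}\label{lem:inflate}
Let $\xi$ be a standard Gaussian vector, and obtain $\xi'$ by adding independent $N(0,\delta)$ variables to $N$ fixed coordinates.
Suppose that $L\ge1$, $\delta^2NL\le1$ and $\delta L\le1/2$.
Then every measurable function $f$ with values in $[0,1]$ satisfies
\[
  \E f(\xi')\le e^2\,\E f(\xi)+e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the sum of the squares of the $N$ modified coordinates of $\xi'$, divided by $1+\delta$.
It is chi-squared with $N$ degrees of freedom.
At the point $\xi'$, the logarithm of the density of the law of $\xi'$ with respect to that of $\xi$ equals
\[
  \frac\delta2Y-\frac N2\log(1+\delta)\le\frac\delta2(Y-N)+\frac{N\delta^2}4.
\]
By Proposition~\ref{prop:LM}, outside an event of probability $e^{-L}$ this is at most $\delta\sqrt{NL}+\delta L+N\delta^2/4\le2$.
\end{proof}

\section{Sparsification under random fields}\label{sec:smoothed}

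Throughout this section, $h$, $H$ and $\Phi$ refer to the unperturbed instance.
Let $\xi$ be a standard Gaussian vector indexed by $V$.
Write $H_\xi$ and $\mu_\xi$ for the energy and the Gibbs distribution with fields $h+\tau\xi$.
Set
\begin{equation}\label{eq:parameters}
  \eps:=\frac\eta{n^2},\qquad L:=\log\frac{640}\eps,\qquad \ell:=\log_\beta\frac4\eps,\qquad
  a:=\left\lceil L^5\max\Bigl\{1,\frac4{\tau\log\beta}\Bigr\}^4\right\rceil,
\end{equation}
and let
\[
  R_\xi:=\{e\in E:\mu_\xi(e\in\Unsat(\sigma))\ge\eps\}.
\]
By a union bound, $R_\xi$ is an $\eta$-sparsifier of the perturbed instance.
Our task is to bound $\E|R_\xi|$.

\subsection{Charging Rare Edges to Typical Ones}

The key step is the following lemma.
It compares the chance that a large deviation on a small set is merely possible with the chance that some deviation actually occurs.

\begin{lemma}[Amplification]\label{lem:amplify}
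Let $A\subseteq V$ with $|A|\le4a$, let $c\in\{\pm1\}^A$, and let $P\subseteq\{c,-c\}$.
Let $\cC$ be the set of configurations whose restriction to $A$ lies in $P$.
Let $\cF$ be the set of configurations whose restriction to $A$ differs from every member of $P$ in at least $a/8$ coordinates.
Then
\[
  \Pr_\xi\bigl(\mu_\xi(\cF)\ge\eps/8\bigr)\le160\Bigl(e^2\,\E_\xi\bigl[\mu_\xi(\sigma\notin\cC)\bigr]+e^{-L}\Bigr).
\]
\end{lemma}

We deduce Theorem~\ref{thm:smoothed} from this lemma now, and prove the lemma in Section~\ref{subsec:amplify}.

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
Call a vertex $x$ \emph{light} if $\deg x<\max\{a,4\ell+4\tau|\xi_x|\}$.
The expected number of edges with a light endpoint is at most $n(a+4\ell+4\tau)$.
Call $x$ \emph{anchored} if $|h_x|\ge\frac14\deg x$. This does not depend on $\xi$.

Fix an edge $e=uv$ with $\deg u,\deg v\ge a$.
Its \emph{test} is chosen as follows, independently of $\xi$.
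For each $x\in\{u,v\}$, sample a uniformly random set of $a$ edges at $x$.
A configuration passes the test if it satisfies $e$ and all sampled edges, and has $\sigma_x=\operatorname{sgn}(h_x)$ for each anchored $x\in\{u,v\}$.
Let $A$ be the set of endpoints of $e$ and of the sampled edges, so that $|A|\le2a+2\le4a$.
These edges form a connected graph on $A$.
Hence the set $P$ of restrictions to $A$ that pass the test is contained in a pair $\{c,-c\}$.
Let $\cC_e$ and $\cF_e$ be the corresponding sets of Lemma~\ref{lem:amplify}.

We claim that, for every $\xi$ for which $e\in R_\xi$ and neither $u$ nor $v$ is light,
\begin{equation}\label{eq:far}
  \Pr_{\mathrm{test}}\bigl(\mu_\xi(\cF_e)\ge\eps/8\bigr)\ge\frac13.
\end{equation}
Let $\mathcal G$ be the set of configurations in which $e$ is unsatisfied and neither flipping $u$ nor flipping $v$ lowers $H_\xi$ by $\ell$ or more.
By Lemma~\ref{lem:flip}, $\mu_\xi(\mathcal G)\ge\eps-2\beta^{-\ell}=\eps/2$.

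Fix $\sigma\in\mathcal G$, and let $k_x$ be the number of edges at $x$ that $\sigma$ satisfies.
Hoeffding's inequality for sampling without replacement \cite{Hoe63} shows that, with probability at least $1-2e^{-a/32}\ge1/2$ over the test, the following holds:
\begin{equation}\label{eq:representative}
  \text{for each $x\in\{u,v\}$ with $k_x\ge\tfrac14\deg x$, at least $a/8$ edges sampled at $x$ are satisfied by $\sigma$.}
\end{equation}
We show that \eqref{eq:representative} implies $\sigma\in\cF_e$.
Take any $p\in P$.
Since $p$ satisfies $e$ and $\sigma$ does not, we have $\sigma_x\ne p_x$ for some $x\in\{u,v\}$.
If $x$ is anchored, then $h_x\sigma_x<0$, and otherwise $|h_x|<\frac14\deg x$.
In both cases $h_x\sigma_x\le\frac14\deg x$.
Flipping $x$ changes $H_\xi$ by $2k_x-\deg x+(h_x+\tau\xi_x)\sigma_x$, and this exceeds $-\ell$.
As $x$ is not light,
\[
  2k_x>\tfrac34\deg x-\ell-\tau|\xi_x|\ge\tfrac12\deg x.
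\]
By \eqref{eq:representative}, at least $a/8$ sampled edges $xy$ are satisfied by $\sigma$.
They are also satisfied by $p$, so $\sigma_y\ne p_y$ for each of them.
The vertices $y$ are distinct because $G$ is simple.
Thus $\sigma\in\cF_e$.

It follows that $\E_{\mathrm{test}}[\mu_\xi(\cF_e\mid\mathcal G)]\ge1/2$.
So $\mu_\xi(\cF_e\mid\mathcal G)\ge1/4$ with probability at least $1/3$, which proves \eqref{eq:far}.

Combining \eqref{eq:far} with Lemma~\ref{lem:amplify}, applied to each outcome of the test, gives
\begin{equation}\label{eq:edge}
  \Pr_\xi(e\in R_\xi,\ u\text{ and }v\text{ not light})
  \le480\Bigl(e^2\,\E_\xi\E_{\sigma\sim\mu_\xi}\Pr_{\mathrm{test}}(\sigma\notin\cC_e)+e^{-L}\Bigr).
\end{equation}

Next we sum the failure probabilities over all tested edges, for a fixed $\sigma$.
Let $m_x:=\deg x-k_x$ be the number of unsatisfied edges at $x$.
The edges sampled at $x$ include an unsatisfied one with probability at most $am_x/\deg x$, and $x$ takes part in at most $\deg x$ tests.
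Therefore
\begin{equation}\label{eq:charge}
  \sum_e\Pr_{\mathrm{test}}(\sigma\notin\cC_e)
  \le|\Unsat(\sigma)|+a\sum_xm_x+\sum_{\substack{x\text{ anchored}\\h_x\sigma_x<0}}\deg x
  \le(2a+4)H(\sigma).
\end{equation}

Finally we bound the mean of $H$.
The entropy of $\mu_\xi$ is at most $n\log2$, so $\E_{\mu_\xi}H_\xi\le\min H_\xi+n\log_\beta2$.
Also $|H_\xi-H|\le\tau\sum_v|\xi_v|$ pointwise.
Hence
\begin{equation}\label{eq:energy}
  \E_\xi\E_{\mu_\xi}H\le\Phi+n\log_\beta2+2\tau n.
\end{equation}
Sum \eqref{eq:edge} over $e$, using \eqref{eq:charge}, \eqref{eq:energy} and $|E|e^{-L}\le1$, and add the edges with a light endpoint.
This gives $\E|R_\xi|=O_\beta\bigl(a(\Phi+(1+\tau)n)\bigr)$, and the theorem follows from \eqref{eq:parameters}.
\end{proof}

\subsection{Proof of the amplification lemma}\label{subsec:amplify}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
If $P$ is empty, then the right-hand side exceeds $1$. So assume that it is not.
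Let $\zeta$ be a standard Gaussian vector on $A$, independent of $\xi$ and extended by zero outside $A$.
Put
\[
  \delta:=\frac1{2\sqrt{aL}},\qquad \xi':=\xi+\sqrt\delta\,\zeta.
\]
Then
\begin{equation}\label{eq:tilt}
  \mu_{\xi'}(\sigma)\propto\mu_\xi(\sigma)\,\beta^{\tau\sqrt\delta\,\langle\zeta,\sigma\rangle/2}.
\end{equation}
Say that $\sigma$ \emph{gains} if $\langle\zeta,\sigma-p\rangle\ge\sqrt{a/2}$ for every $p\in P$, where the inner product is over $A$.

Let $\sigma\in\cF$.
Each variable $\langle\zeta,\sigma-p\rangle$ is a centred Gaussian with variance at least $4\cdot a/8=a/2$.
If $P=\{c,-c\}$, then the two variables are independent, because $\sigma-c$ and $\sigma+c$ have disjoint supports.
A centred Gaussian exceeds its standard deviation with probability greater than $0.1586$.
So $\sigma$ gains with probability at least $0.1586^2>1/40$.

Now fix $\xi$ with $\mu_\xi(\cF)\ge\eps/8$.
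The variable $\mu_\xi(\sigma\text{ gains}\mid\cF)$ takes values in $[0,1]$ and has mean at least $1/40$ over $\zeta$.
It is therefore at least $1/80$ with probability at least $1/80$.
In that case the gaining configurations of $\cF$ have $\mu_\xi$-mass at least $\eps/640=e^{-L}$.
The tilt \eqref{eq:tilt} favours each of them over each configuration of $\cC$ by a factor of at least
\[
  \exp\Bigl(\frac{\tau\log\beta}2\sqrt{\delta a/2}\Bigr)=\exp\Bigl(\frac{\tau\log\beta}4(a/L)^{1/4}\Bigr)\ge e^L,
\]
by the choice of $a$.
Hence $\mu_{\xi'}(\cF)\ge\mu_{\xi'}(\cC)$.
Since $\cF$ and $\cC$ are disjoint, $\mu_{\xi'}(\sigma\notin\cC)\ge1/2$.
We conclude that
\[
  \E\bigl[\mu_{\xi'}(\sigma\notin\cC)\bigr]\ge\frac1{160}\Pr_\xi\bigl(\mu_\xi(\cF)\ge\eps/8\bigr).
\]
We have $\delta^2|A|L\le1$ and $\delta L\le1/2$, so Lemma~\ref{lem:inflate} bounds the left-hand side as required.
\end{proof}

\section{Lower bounds}\label{sec:lower}

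In this section we prove Theorem~\ref{thm:lower}.
All error terms are uniform over the instances that we construct.

\subsection{A Chain with One Domain Wall}

Let $k$ be the largest even integer that is at most $\min\{\sqrt F,n/100\}$.
Then $k=\Theta(\sqrt F)$, and $k\ge6\log_\beta n$ if $C$ is large enough.
Put
\[
  d:=k/2,\qquad r:=\lceil\log_\beta k\rceil\le d,\qquad \theta:=\beta^{-r}\in\Bigl[\frac1{\beta k},\frac1k\Bigr].
\]
For an integer $1\le T\le n/(20k)$, build a ferromagnetic instance as follows.
\begin{itemize}
  \item There are cliques $K_0,\dots,K_T$. The two end cliques have $n_0:=\lfloor n/4\rfloor\ge8k$ vertices each, and the others have $8k$.
  \item For $1\le i\le T$, \emph{gap} $i$ consists of two sets $A_i$ and $B_i$ of $k$ \emph{ports} each. Every port in $A_i$ is joined to $d+r$ fixed vertices of $K_{i-1}$, and every port in $B_i$ to $d+r$ fixed vertices of $K_i$. We call these the ports' own cliques.
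  \item The sets $A_i$ and $B_i$ are joined by a $d$-regular bipartite graph with biadjacency matrix $M_i$.
  \item The field is $k^2/n_0$ on $K_0$, it is $-k^2/n_0$ on $K_T$, and it is zero elsewhere.
\end{itemize}
This uses at most $n/2+10Tk\le n$ vertices, and the remaining ones are isolated.
The graph is simple, and $k^2/n_0\le\min\{5F/n,k/8\}$.
Cutting the edges of one $M_i$ shows that $\Phi\le dk\le F$.

Only $M=(M_1,\dots,M_T)$ varies.
Divide each $M_i$ into $2\times2$ blocks, each of which is one of the two permutation matrices.
Every such choice is $d$-regular, and there are $Tk^2/4$ free bits.
By the Gilbert--Varshamov bound, there is a family $\mathcal M$ of $2^{\Omega(Tk^2)}$ choices, any two of which differ in at least a quarter of the blocks.
For distinct $M,M'\in\mathcal M$, the set
\[
  \Delta(M,M'):=\{(i,x,y):x\in A_i,\ y\in B_i,\ M_i(x,y)=0,\ M'_i(x,y)=1\}
\]
then has size at least $Tk^2/8$.

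The next lemma describes the Gibbs distribution $\mu_M$.
Say that a configuration has its \emph{wall at $i$} if $K_0,\dots,K_{i-1}$ are all plus and $K_i,\dots,K_T$ are all minus.
For $x\in A_i$ and $y\in B_i$, let $\mathcal W_{i,x,y}$ be the event that the wall is at $i$, and that $x$ and $y$ are the only ports of gap $i$ that disagree with their own cliques.
These events are pairwise disjoint.

\begin{lemma}\label{lem:wall}
There is a number $z_M\in[T,e^2T]$ such that, for all $i,x,y$,
\[
  \mu_M(\mathcal W_{i,x,y})=(1+o(1))\,\frac{\theta^2\beta^{-2M_i(x,y)}}{z_M}.
\]
\end{lemma}

\begin{proof}
A clique vertex has at most $2k$ neighbours outside its clique, and its field is at most $k$ in absolute value.
Suppose that a set $S$ of $j\ge1$ vertices is the minority of a clique.
Flipping $S$ lowers the energy by at least $4kj-2kj-kj=kj$.
By Lemma~\ref{lem:flip}, all cliques are monochromatic except with probability $n((1+\beta^{-k})^n-1)=o(1)$.
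Condition on this event.
Given the spins of the cliques, the gaps are independent, and we compute their partition functions.

If the two cliques next to gap $i$ agree, then each disagreeing port costs at least $d$.
The partition function of the gap lies between $1$ and $(1+\beta^{-d})^{2k}$.
Since $\beta^{-d}\le n^{-3}$, the product over all such gaps is $1+o(1)$.

Suppose that the two cliques disagree, and let $S\subseteq A_i$ and $S'\subseteq B_i$ be the ports that disagree with their own cliques.
Write $M_i(S,S')$ for the number of edges between $S$ and $S'$.
By regularity, $dk-d|S|-d|S'|+2M_i(S,S')$ edges of $M_i$ are unsatisfied.
Adding the edges to the cliques, the energy of the gap is
\begin{equation}\label{eq:gap}
  k^2/2+r(|S|+|S'|)+2M_i(S,S').
\end{equation}
Its partition function is therefore $\beta^{-k^2/2}z_i$, where
\[
  z_i:=\sum_{S,S'}\theta^{|S|+|S'|}\beta^{-2M_i(S,S')}\in\bigl[1,(1+\theta)^{2k}\bigr]\subseteq[1,e^2].
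\]

Put $z_M:=\sum_iz_i$, and ignore the isolated vertices.
The configurations that have a wall have total weight $(1+o(1))\beta^{-k^2/2}z_M$.
In every other configuration, either an end clique opposes its field, at cost $k^2$, or at least three gaps lie between disagreeing cliques.
With $\rho:=e^2\beta^{-k^2/2}$, their total weight is
\[
  O\Bigl(\beta^{-k^2}(1+\rho)^T+\sum_{j\ge3}(T\rho)^j\Bigr)=o\bigl(\beta^{-k^2/2}\bigr).
\]
The lemma now follows from \eqref{eq:gap} with $S=\{x\}$ and $S'=\{y\}$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first part, take $T:=\lfloor n/(20k)\rfloor$, so that $|\mathcal M|=2^{\Omega(n\sqrt F)}$.
Let $M,M'\in\mathcal M$ be distinct, and assume by symmetry that $z_M\le z_{M'}$.
Let $\mathcal W$ be the union of the events $\mathcal W_{i,x,y}$ over $\Delta(M,M')$.
By Lemma~\ref{lem:wall},
\[
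  \mu_M(\mathcal W)-\mu_{M'}(\mathcal W)
  \ge\bigl(1-\beta^{-2}-o(1)\bigr)\frac{|\Delta(M,M')|\,\theta^2}{z_M}
  \ge\frac{1-\beta^{-2}-o(1)}{8e^2\beta^2}.
\]
For large $n$ this exceeds $2\eta_0$, where $\eta_0:=(1-\beta^{-2})/(200\beta^2)$.
No distribution is then within $\eta_0$ of two members of the family.
By Lemma~\ref{lem:contract}, at most $2^{O((n+s)\log n)}$ members have an $\eta_0$-sparsifier with at most $s$ edges.
This is fewer than $|\mathcal M|$ for $s=cn\sqrt F/\log n$, if $c$ is small and $C$ is large.

For the second part, take $T=1$. Now $k\ge\sqrt n$ and $|\mathcal M|=2^{\Omega(F)}$.
Perturb the fields by $\tau\xi$.
There is a constant $b=b(\beta,\tau)$ such that, with probability $1-o(1)$, the vector $\xi$ is \emph{good} in the following sense:
\begin{itemize}
  \item $\max_v|\xi_v|\le\log n$, and $|\sum_{v\in K_i}\xi_v|\le\sqrt n\log n$ for $i=0,1$;
  \item the sum of $\beta^{\tau|\xi_x|}$ over all ports $x$ is at most $bk$;
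  \item at most $k/100$ ports in each of $A_1$ and $B_1$ have $|\xi_x|>3$.
\end{itemize}
These conditions do not involve $M$. Fix a good $\xi$.

All fields are still at most $k$ in absolute value, so both cliques are monochromatic with probability $1-o(1)$, as before.
On such configurations, and ignoring isolated vertices, the perturbation changes energy differences by $O(\tau(\sqrt n+k)\log n)=o(k^2)$.
The ports have $4^k$ configurations.
A wall costs $k^2/2$, whereas an end clique that opposes its field costs $k^2$.
So the wall is present with probability $1-o(1)$.
Given the wall, \eqref{eq:gap} still describes the ports, except that a disagreeing port $x$ has weight $\theta_x=\theta\beta^{\pm\tau\xi_x}$ in place of $\theta$.
Hence $\mathcal W_{1,x,y}$ has probability
\[
  (1+o(1))\,\frac{\theta_x\theta_y\beta^{-2M_1(x,y)}}{z_M},
  \qquad\text{where}\quad 1\le z_M\le\prod_x(1+\theta_x)\le e^b.
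\]
At least $k^2/8-k^2/50\ge k^2/10$ elements of $\Delta(M,M')$ have $|\xi_x|,|\xi_y|\le3$, and for these $\theta_x\theta_y\ge\beta^{-6\tau}\theta^2$.
The comparison in the first part shows that the perturbed Gibbs distributions have pairwise distance at least $(1-\beta^{-2}-o(1))\beta^{-2-6\tau}/(10e^b)$.
This exceeds $2\eta_1$ for a suitable constant $\eta_1>0$.

By Lemma~\ref{lem:contract}, for each good $\xi$ only an $o(1)$ fraction of $\mathcal M$ has an $\eta_1$-sparsifier with fewer than $c'F/\log n$ edges, if $c'$ is small and $C'$ is large.
Averaging over $M$ gives one instance for which this has probability $o(1)$ over $\xi$.
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two constant configurations of a ferromagnetic instance have energies that add up to $\sum_v|h_v|\le n$.
Hence $\Phi\le n/2$.
The first part is Theorem~\ref{thm:worst} with $F=n/2$, and the third part is Theorem~\ref{thm:smoothed}.

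For the second part, apply Theorem~\ref{thm:lower}(1) with $F=n/5$, so that $|h_v|\le1$.
This gives $2^{\Omega_\beta(n^{3/2})}$ instances, no two of which can share an encoding with error $\eta_0$.
It also gives the bound on the number of edges.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{thm:smoothed} does not come with an algorithm.
The set $R_\xi$ is defined through marginals of the Gibbs distribution, and in the chains of Section~\ref{sec:lower} a near-linear sparsifier must in effect locate the wall.
We do not know whether such a sparsifier can be found in polynomial time, even for centred fields on a ferromagnet.
In Theorem~\ref{thm:worst}, by contrast, the only step that takes more than linear time is the expander decomposition, for which almost-linear algorithms with weaker guarantees are available \cite{LS21}.

The amplification lemma inflates the variance of the fields, which is impossible for uniformly random $\pm1$ fields.
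It would be interesting to know whether the near-linear bound holds for them, and to find the correct dependence on $\tau$ as $\tau\to0$.

Both upper bounds use that the graph is simple, through the fact that a vertex with many edges has many neighbours.
For multigraphs, where the zero-field result of \cite{FGZ26} still applies, the natural measure of size is the number of adjacent pairs that remain.
We leave its optimal value open.

\end{document}
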